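# A short proof of the detectability limits for layer-aggregated networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $L$ layers of a multiplex network are drawn from one stochastic block model, summing them makes the spectral detectability limit decay as $L^{-1/2}$, and so does thresholding the sum at its mean. Taylor, Shai, Stanley and Mucha derived these laws from random matrix theory. We give a short proof that uses no theorem about random matrices. Three elementary inequalities show that multiplication by the noise matrix acts on low-degree polynomials in the edges almost as a shift plus its adjoint. The semicircle law, its edge, the isolated eigenvalue and the eigenvector overlap all follow from this fact, for sparse or dense layers and for any $L$.

---

Data on social, biological and engineered systems often record several kinds of connection among the same nodes, and are then modeled as multilayer networks [1]. It is common to merge the layers before searching for communities. This can help when the layers share their communities, since a single layer may lie below the detectability limit, where its structure is lost in the noise [2,3].

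Taylor, Shai, Stanley and Mucha [4] quantified the gain for layers drawn from a common stochastic block model (SBM). They found the spectrum of the aggregated modularity matrix and located the point at which its dominant eigenvector becomes informative. This is a transition of Baik–Ben Arous–Péché type [5]. Following [3,6], they expand an averaged resolvent in closed walks, insert the average into a determinant, and identify the edge of the limiting density with an extreme eigenvalue.

Rigorous arguments along these lines need two substantial inputs. One is a sharp bound on the norm of the noise, classically obtained by enumerating long walks [7,8]. The other is the limit of the resolvent in the direction of the signal. Given both, Noiry [9] reads off the transition from a spectral measure. Han, Lee and Yang [10] prove the eigenvalue transition for single-layer SBMs of polynomially large degree by means of local laws. A more general route combines intrinsic freeness with a universality principle [11,12].

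Here we obtain both inputs from one short computation. We regard the noise matrix as an operator on random vectors and split it into parts that raise, lower and preserve polynomial degree. This splitting is not new. It is standard in quantum probability [13], and it has been used to bound norms by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [14] for Gaussian matrices and by Heidary [15] for sparse embeddings. These are the closest precedents, and our norm bound follows their pattern. What we add is that, for Bernoulli edges, the raising part is nearly an isometry and its output is nearly orthogonal to every fixed direction. The signal-plus-noise matrix therefore reduces to the Jacobi matrix that, for Gaussian noise, comes from tridiagonalization [16,17]. We then finish with the spectral measure, as in [9]. The proof needs no enumeration of walks, resolvent estimate, concentration inequality or comparison with a Gaussian model.

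We first fix the model. There are $N$ nodes in two communities of equal size, and $L$ symmetric adjacency matrices $\mathbf A^{(l)}$. The entries $A^{(l)}_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p_{in}$ within a community and $p_{out}\le p_{in}$ between communities. Self-edges are allowed, as in the calculation of [4]. Put $\rho=(p_{in}+p_{out})/2$ and $\Delta=p_{in}-p_{out}$. Let $\mathbf u$ be the unit vector with entries $\pm N^{-1/2}$ according to community. The parameters $L,p_{in},p_{out}$ may depend on $N$ in any way. Limits are taken as $N\to\infty$, and limits of random quantities hold in probability.

The summation network has adjacency matrix $\overline{\mathbf A}=\sum_l\mathbf A^{(l)}$ and modularity matrix $\overline{\mathbf B}=\overline{\mathbf A}-\rho L\mathbf 1\mathbf 1^T$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\overline{\mathbf B}$, with orthonormal eigenvectors $\mathbf v^{(n)}$, and write $\mathbf v=\mathbf v^{(1)}$. The communities are called detectable if $|\mathbf u^T\mathbf v|$ stays bounded away from zero, and undetectable if it tends to zero. The total variance of a row and the signal-to-noise ratio are

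$$
d=NL\left[\rho(1-\rho)-\Delta^2/4\right],\qquad \theta=\frac{NL\Delta}{2\sqrt d}. \tag{1}
$$

We assume $d\to\infty$. Since $\Delta\le4\rho(1-\rho)$, the ratio $d/[NL\rho(1-\rho)]$ lies between $1-\Delta$ and $1$. Our assumption is thus the condition $NL\rho(1-\rho)\gg1$ of [4], apart from the degenerate case $\Delta\to1$, where the noise can vanish altogether. Passing to subsequences, we also assume $\theta\to\tau\in[0,\infty]$.

We start with the spectrum of the summation network. The following theorem is proved in the Supplemental Material.

**(i)** *The empirical distribution of the numbers $\lambda_n/\sqrt d$ converges to the semicircle density*

$$
P(z)=\frac{\sqrt{4-z^2}}{2\pi},\qquad |z|\le2. \tag{2}
$$

**(ii)** *If $\tau\le1$, then $\max_n|\mathbf u^T\mathbf v^{(n)}|\to0$. If $\tau>1$, then for every sufficiently small fixed $\epsilon>0$,*

$$
\sum_{n:\ |\lambda_n/\sqrt d-\theta-1/\theta|<\epsilon}|\mathbf u^T\mathbf v^{(n)}|^2\ \to\ 1-\tau^{-2}. \tag{3}
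$$

**(iii)** *Suppose also that $d/\log N\to\infty$. Then $\lambda_2/\sqrt d\to2$. If $\tau\le1$, then $\lambda_1/\sqrt d\to2$. If $\tau>1$, then $|\mathbf u^T\mathbf v|^2\to1-\tau^{-2}$ and $\lambda_1/\sqrt d=\theta+1/\theta+o(1)$, that is,*

$$
\lambda_1=\frac{NL\Delta}{2}+\frac{2[\rho(1-\rho)-\Delta^2/4]}{\Delta}+o(\sqrt d). \tag{4}
$$

The bulk, the location of the isolated eigenvalue and its weight thus require only $d\to\infty$. The logarithm enters when we assert that no other eigenvalue lies above the bulk. This condition is not stated in [4], but it cannot be dropped. For $1\ll d\ll\log N$, nodes of high degree can produce larger eigenvalues [18], and we include a short counterexample. We make no claim about the extreme eigenvalues when $d$ is of order $\log N$, where the behavior depends on the constant [19,20].

The transition occurs at $\tau=1$. Equation (1) gives

$$
\theta^{-2}=\frac{4NL\rho(1-\rho)}{(NL\Delta)^2}-\frac1{NL},
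$$

and the last term vanishes in the limit. Hence the detectability limit $\Delta^*$ solves

$$
NL\Delta=\sqrt{4NL\rho(1-\rho)}. \tag{5}
$$

This is the main equation of [4]. For fixed $\rho$ it gives $\Delta^*\propto(NL)^{-1/2}$.

We turn to the thresholded network $\hat{\mathbf A}^{(\tilde L)}$, which has an edge wherever $\overline A_{ij}\ge\tilde L$. It is a single-layer SBM with probabilities $\hat p_{in,out}=h(p_{in,out})$, where

$$
h(p)=\Pr[\mathrm{Bin}(L,p)\ge\tilde L],\qquad h'(p)=L\Pr[\mathrm{Bin}(L-1,p)=\tilde L-1]. \tag{6}
$$

We mark its parameters with hats. For any threshold with $\hat d\gg\log N$, the theorem applies with one layer and places the transition at $N\hat\Delta=\sqrt{4N\hat\rho(1-\hat\rho)}$.

Now take $\tilde L=\lceil\rho L\rceil$, and let $\sigma^2=L\rho(1-\rho)\to\infty$ at any rate. Suppose first that $\tau<\infty$, so that $L\Delta=O(\sigma/\sqrt N)$. Uniformly for $p\in[p_{out},p_{in}]$, we then have $\tilde L-Lp=o(\sigma)$ and $Lp(1-p)\sim\sigma^2$. By the de Moivre–Laplace theorem, if a binomial variable has variance $\sigma^2\to\infty$, then at any integer within $o(\sigma)$ of its mean the tail probability tends to $1/2$ and the point probability is asymptotic to $1/(\sigma\sqrt{2\pi})$. Thus $h(p)\to1/2$ and $h'(p)\sim L/(\sigma\sqrt{2\pi})$ on this interval. It follows that $\hat d\sim N/4$, and the mean value theorem gives

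$$
\hat\theta=\frac{N\hat\Delta}{2\sqrt{\hat d}}=(1+o(1))\frac{NL\Delta}{\sqrt{2\pi NL\rho(1-\rho)}}\ \to\ \sqrt{2/\pi}\;\tau. \tag{7}
$$

The detectability limit after thresholding therefore solves

$$
NL\Delta=\sqrt{2\pi NL\rho(1-\rho)}, \tag{8}
$$

which is the second law of [4].

The thresholded communities remain detectable when $\tau=\infty$. Indeed, $\hat\theta\ge\sqrt N\hat\Delta$ and $\hat\Delta$ increases with $\Delta$, so the preceding calculation shows that $\hat\theta\to\infty$. Along subsequences with $\hat d\ge\sqrt N$, statement (iii) applies. Along those with $\hat d<\sqrt N$, we must have $\hat p_{in}\to1$ and $\hat p_{out}\to0$, since these numbers lie on either side of $h(\rho)\to1/2$. The noise then has mean squared Frobenius norm $N\hat d=o(N^2)$, so it is negligible beside the signal eigenvalue $N\hat\Delta/2\sim N/2$. In both cases the overlap tends to one.

Last, we recover the order parameter of [4], the average $\langle v_i\rangle$ of the entries of $\mathbf v$ over either community. Under the hypothesis of (iii), we show in the Supplemental Material that

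$$
\sqrt N\,|\langle v_i\rangle|\ \to\ \begin{cases}0,&\tau\le1,\\ \sqrt{1-\tau^{-2}},&\tau>1.\end{cases} \tag{9}
$$

Reference [4] also remarks that the entries are Gaussian about this mean. That remark is not derived there and plays no part in the detectability limits, and we do not address it.

In summary, both aggregation laws follow from one recurrence, Eq. (S9) below. The recurrence rests on the edges being independent, with small individual variances and the same total variance at every node. It would be interesting to treat unequal communities or heterogeneous degrees in this way. There the totals differ between nodes, and the shift would have to carry weights.

---

# Supplemental Material: A short proof of the detectability limits for layer-aggregated networks

## Spectrum of the Modularity Matrix $\overline{\mathbf B}$

We prove (i)–(iii) and Eq. (9). Separating the mean from the noise gives

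$$
\overline{\mathbf B}/\sqrt d=\mathbf W+\theta\mathbf u\mathbf u^T,\qquad \mathbf W=(\overline{\mathbf A}-\mathbb E\overline{\mathbf A})/\sqrt d. \tag{S1}
$$

A *slot* $\alpha=(\{i,j\},l)$ is a possible edge in one layer, with indicator $A_\alpha$ and probability $p_\alpha$. Slots with $p_\alpha\in\{0,1\}$ contribute nothing to $\mathbf W$ and are discarded. We write $\alpha\ni i$ if $i$ is an end of $\alpha$, and $\alpha(i)$ for the other end, which is $i$ itself for a self-edge. Let $\mathbf H_\alpha$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and set

$$
\xi_\alpha=\frac{A_\alpha-p_\alpha}{\sqrt{p_\alpha(1-p_\alpha)}},\qquad a_\alpha=\sqrt{\frac{p_\alpha(1-p_\alpha)}{d}},\qquad b_\alpha=\frac{1-2p_\alpha}{\sqrt d}.
$$

Since $d=\frac{NL}{2}[p_{in}(1-p_{in})+p_{out}(1-p_{out})]$ and $A_\alpha^2=A_\alpha$, we have

$$
\mathbf W=\sum_\alpha a_\alpha\xi_\alpha\mathbf H_\alpha,\qquad \sum_{\alpha\ni i}a_\alpha^2=1,\qquad a_\alpha^2\le\frac2{NL},\qquad a_\alpha\xi_\alpha^2=a_\alpha+b_\alpha\xi_\alpha. \tag{S2}
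$$

Consider the space of random vectors $f\in\mathbb R^N$ that are functions of the edges, with norm $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. For a set $F$ of slots put $\xi_F=\prod_{\alpha\in F}\xi_\alpha$. By independence, the vectors $|i,F\rangle=\xi_F\mathbf e_i$ form an orthonormal basis, where $\mathbf e_i$ are the coordinate vectors. We call $|F|$ the *degree*. By Eq. (S2), multiplication by $\mathbf W$ is the operator $S+S^*+D$, where

$$
\begin{aligned}
S\,|i,F\rangle&=\sum_{\alpha\ni i,\ \alpha\notin F}a_\alpha\,|\alpha(i),F\cup\{\alpha\}\rangle,\\
S^*|i,F\rangle&=\sum_{\alpha\ni i,\ \alpha\in F}a_\alpha\,|\alpha(i),F\setminus\{\alpha\}\rangle,\\
D\,|i,F\rangle&=\sum_{\alpha\ni i,\ \alpha\in F}b_\alpha\,|\alpha(i),F\rangle.
\end{aligned} \tag{S3}
$$

The first two operators are adjoint to each other.

The proof rests on three inequalities. *If $f$ has degree at most $k$ and $\mathbf y$ is a deterministic unit vector, then*

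$$
\|(S^*S-I)f\|_2\le\frac{6k}{N}\|f\|_2, \tag{S4}
$$

$$
\|Df\|_2\le\gamma_k\|f\|_2, \tag{S5}
$$

$$
\|\mathbf y^TSf\|_2^2\le\frac{4(k+1)}{N}\|f\|_2^2, \tag{S6}
$$

*where $\gamma_k=k/\sqrt d$. When $L=1$ one may take $\gamma_k=\sqrt{2k/d}$.*

For Eq. (S4), apply $S^*S$ to $|i,F\rangle$. It adds a slot $\alpha$ and then removes a slot $\beta$. The terms with $\beta=\alpha$ return $|i,F\rangle$ with total coefficient $1-\sum_{\alpha\ni i,\,\alpha\in F}a_\alpha^2$, which is within $2k/N$ of $1$. In every other term, $\beta\in F$ and $\alpha$ joins $i$ to an end of $\beta$. There are at most $2kL$ such terms, each with coefficient at most $2/(NL)$. So on degrees at most $k$, which it preserves, $S^*S-I$ is a symmetric matrix with absolute column sums at most $6k/N$. This bounds its norm.

For Eq. (S5), note that $D$ leaves $F$ unchanged and acts on the node index by the matrix $\sum_{\alpha\in F}b_\alpha\mathbf H_\alpha$. Each summand has norm at most $1/\sqrt d$. When $L=1$ the summands occupy different entries, so the Frobenius norm of the sum is at most $\sqrt{2k/d}$.

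For Eq. (S6), write $f=\sum_F\xi_F\mathbf f_F$ with $\mathbf f_F\in\mathbb R^N$. The coefficient of $\xi_G$ in $\mathbf y^TSf$ is $\sum_{\alpha\in G}a_\alpha\mathbf y^T\mathbf H_\alpha\mathbf f_{G\setminus\{\alpha\}}$, and it vanishes unless $|G|\le k+1$. By the Cauchy–Schwarz inequality,

$$
\|\mathbf y^TSf\|_2^2\le(k+1)\frac{2}{NL}\sum_F\sum_\alpha(\mathbf y^T\mathbf H_\alpha\mathbf f_F)^2.
$$

The inner sum is at most $2L|\mathbf f_F|^2$, because $(y_iz_j+y_jz_i)^2\le2y_i^2z_j^2+2y_j^2z_i^2$. This proves Eq. (S6).

By Eq. (S4), the norm of $S$ on degrees at most $k$ is at most $\sqrt{1+6k/N}$. The same bound holds for $S^*$ by duality, since it lowers the degree. Hence, for $f$ of degree at most $k$,

$$
\|\mathbf Wf\|_2\le\kappa_k\|f\|_2,\qquad \kappa_k=2\sqrt{1+6k/N}+\gamma_k. \tag{S7}
$$

We now reduce the problem to a Jacobi matrix. For $s\ge0$, define $J_s$ on $\ell^2$, with basis $\delta_0,\delta_1,\dots$, by

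$$
J_s\delta_0=s\delta_0+\delta_1,\qquad J_s\delta_j=\delta_{j+1}+\delta_{j-1}\quad(j\ge1). \tag{S8}
$$

Let $\mathbf M=\mathbf W+t\mathbf u\mathbf u^T$ with $t\ge0$ bounded. Let $\mathbf x$ be a deterministic unit eigenvector of $t\mathbf u\mathbf u^T$, with eigenvalue $s$, and put $f_j=S^j\mathbf x$. Since $S^*\mathbf x=D\mathbf x=0$, Eqs. (S4)–(S6) give, for each fixed $j\ge1$,

$$
\begin{aligned}
\mathbf Mf_0&=sf_0+f_1,\\
\mathbf Mf_j&=f_{j+1}+S^*Sf_{j-1}+Df_j+t\mathbf u\,(\mathbf u^TSf_{j-1})=f_{j+1}+f_{j-1}+o(1).
\end{aligned} \tag{S9}
$$

Here $o(1)$ refers to $\|\cdot\|_2$ and is uniform in $\mathbf x$. Multiplication by $\mathbf M$ raises the degree by at most one, and by Eq. (S7) it is uniformly bounded on each fixed degree. We may therefore iterate Eq. (S9) any fixed number $m$ of times, which gives $\mathbf M^m\mathbf x=\sum_{j\le m}(J_s^m)_{j0}f_j+o(1)$. By Eq. (S6), $\mathbf x^Tf_j=o(1)$ for $j\ge1$. Hence

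$$
\mathbf x^T\mathbf M^m\mathbf x=(J_s^m)_{00}+o(1)=\int z^m\,d\mu_s(z)+o(1), \tag{S10}
$$

where $\mu_s$ is the spectral measure of $J_s$ at $\delta_0$. These measures have compact support, so convergence in probability of all moments to those of $\mu_s$ implies weak convergence in probability.

The measures $\mu_s$ are easy to describe. The unitary map $\delta_j\mapsto\sqrt{2/\pi}\,\sin((j+1)\phi)$ turns $J_0$ into multiplication by $2\cos\phi$ on $L^2(0,\pi)$. Thus $J_0$ has spectrum $[-2,2]$, and $\mu_0$ has the density in Eq. (2). For $|z|>2$, the operator $z-J_s$ is an invertible operator plus one of rank at most one, so it is invertible unless $z$ is an eigenvalue.

Any eigenvector of $J_s$ solves $y_{j+1}+y_{j-1}=zy_j$ for $j\ge1$ and is square summable. It is therefore a multiple of $(r^j)_{j\ge0}$, where $0<|r|<1$ and $z=r+1/r$. The first row requires $s+r=z$, that is, $r=1/s$. We conclude that *$\mu_s$ is an atomless measure on $[-2,2]$ together with, exactly when $s>1$, one atom at $s+1/s$ of mass*

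$$
\Big(\sum_{j\ge0}s^{-2j}\Big)^{-1}=1-s^{-2}. \tag{S11}
$$

We first apply this to the bulk eigenvalues. Take $t=0$ and $\mathbf x=\mathbf e_i$ in Eq. (S10) and average over $i$. The empirical eigenvalue distribution of $\mathbf W$ converges to $\mu_0$. By interlacing, adding $\theta\mathbf u\mathbf u^T$ changes the distribution function by at most $1/N$. This proves (i).

Next we locate the edge of the bulk. We claim that the operator norm satisfies

$$
\|\mathbf W\|\le2+o(1)\qquad\text{if }d\gg\log N, \tag{S12}
$$

whatever the order of $p_{in}$ and $p_{out}$. Applying Eq. (S7) $k$ times gives

$$
\mathbb E\|\mathbf W\|^{2k}\le\sum_i\|\mathbf W^k\mathbf e_i\|_2^2\le N\kappa_k^{2k}.
$$

If $d\gg\log^2N$, or if $L=1$ and $d\gg\log N$, we can choose $k\gg\log N$ with $\kappa_k\to2$. Markov's inequality then gives $\Pr(\|\mathbf W\|>2+\epsilon)\le N[\kappa_k/(2+\epsilon)]^{2k}\to0$.

By passing to subsequences, it remains to treat $\log N\ll d\le\log^3N$, where the layers barely overlap. Exchanging edges and non-edges between communities conjugates $\mathbf W$ by $\mathrm{diag}(\sqrt N\mathbf u)$. Doing so within communities has the same effect, with an overall change of sign. Neither operation alters $d$ or $\|\mathbf W\|$, so we may assume $p_{in,out}\le1/2$. Then $Lp_{in,out}\le\eta:=4d/N$.

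Let $\mathbf R=\overline{\mathbf A}-\hat{\mathbf A}^{(1)}$, a symmetric matrix of nonnegative integers with $\mathbb ER_{ij}\le\eta^2$. A row sum of $\mathbf R$ exceeds $1$ only if that row of $\overline{\mathbf A}$ has an entry at least $3$ or two entries at least $2$. The probability that this happens in any row is at most $N^2\eta^3+N^3\eta^4\to0$. So $\|\mathbf R-\mathbb E\mathbf R\|\le1+N\eta^2=o(\sqrt d)$ with probability tending to one. The network $\hat{\mathbf A}^{(1)}$ has a single layer, with $\hat p_{in,out}=(1+O(\eta))Lp_{in,out}$ and hence $\hat d\sim d$. The case $L=1$ now completes the proof of Eq. (S12).

We turn to the isolated eigenvalue. If $\tau<\infty$, Eq. (S10) with $\mathbf x=\mathbf u$ and $s=t=\theta$ shows that

$$
\sum_n|\mathbf u^T\mathbf v^{(n)}|^2\,\delta\big(z-\lambda_n/\sqrt d\big)\ \to\ \mu_\tau \tag{S13}
$$

weakly. For $\tau>1$, Eq. (S11) gives Eq. (3). For $\tau\le1$ the limit has no atoms, so the distribution functions converge uniformly and the largest weight tends to zero.

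If $\tau=\infty$, put $\boldsymbol\psi=\mathbf u+\mathbf W\mathbf u/\theta$. By Eqs. (S6) and (S7), both $\boldsymbol\psi-\mathbf u$ and

$$
(\overline{\mathbf B}/\sqrt d-\theta)\boldsymbol\psi=\mathbf W^2\mathbf u/\theta+(\mathbf u^TS\mathbf u)\,\mathbf u
$$

tend to zero. Hence the weight of $\mathbf u$ outside any window of fixed width about $\theta$ tends to zero, which is Eq. (3). This proves (ii).

Now let $d\gg\log N$. Interlacing and Eq. (S12) give $\lambda_2/\sqrt d\le2+o(1)$, and (i) gives the reverse inequality. If $\tau>1$, the window in Eq. (3) has positive weight and can contain no eigenvalue other than $\lambda_1$. Since $\epsilon$ is arbitrary, this yields Eq. (4) and the overlap. The same argument shows that the top eigenvalue of $\mathbf W+t\mathbf u\mathbf u^T$ tends to $t+1/t$ for every fixed $t>1$. If $\tau\le1$, this eigenvalue eventually bounds $\lambda_1/\sqrt d$ from above, and letting $t\downarrow1$ gives $\lambda_1/\sqrt d\to2$. This proves (iii).

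For the eigenvector entries, put $\mathbf w=\mathbf 1/\sqrt N$. The two community averages satisfy $\sqrt N\langle v_i\rangle=\mathbf w^T\mathbf v\pm\mathbf u^T\mathbf v$, so Eq. (9) follows once $\mathbf w^T\mathbf v\to0$. If $\tau<\infty$, apply Eq. (S10) with $t=\theta$, $\mathbf x=\mathbf w$ and $s=0$. The limit $\mu_0$ has no atoms, so $\mathbf w^T\mathbf v\to0$. If $\tau=\infty$, use $|\mathbf w^T\mathbf v|^2\le1-|\mathbf u^T\mathbf v|^2\to0$. The proof is complete. ∎

Finally, we give the counterexample promised in the main text, which uses the high-degree mechanism of [18]. Take $L=1$, bounded $\theta$, and $p_{in,out}\sim d/N$ with $1\ll d\ll\log N$. Fix $C>0$ and put $m=\lceil Cd\rceil$. Independently of one another, the nodes of the first community each have exactly $m$ neighbors in the second with probability at least

$$
\Big(\frac{Np_{out}}{2m}\Big)^m(1-p_{out})^{N/2}=e^{-O(d)}=N^{-o(1)}.
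$$

Some node therefore does so with probability tending to one. The unit vector equal to $1/\sqrt2$ at that node, $1/\sqrt{2m}$ at those neighbors and zero elsewhere shows that $\lambda_1\ge\sqrt m-\rho(m+1)$. As $C$ is arbitrary, $\lambda_1/\sqrt d\to\infty$. Statement (iii) is thus false under the hypothesis $d\to\infty$ alone.
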